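# Nondegenerate trial steps can replace geometry steps in model-based derivative-free optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scheinberg and Toint proved that an interpolation-based trust-region method can confine its geometry-improving evaluations to a criticality step and still drive a subsequence of the gradients to zero. We show that these last geometry evaluations can also be removed, provided exact degeneracy is avoided. Our method uses $n+1$ interpolation points and linear or safeguarded quadratic models. After initialization, it evaluates the objective only at trial points. Geometry influences the radius and the choice of the discarded point, but the step may be any sufficiently accurate solution of the ordinary trust-region subproblem that does not lie exactly in a certain proper subspace. A tie-breaking rule covers constant models.

For objectives bounded below on $\mathbb R^n$, and in exact arithmetic, the whole sequence of gradients tends to zero if the gradient is uniformly continuous. If it is Lipschitz continuous, a suitable choice of parameters gives a gradient of norm at most $\epsilon$ within $O(n\epsilon^{-2})$ evaluations. The bound does not depend on how close the steps come to the forbidden subspaces. With linear models, exact model minimizers avoid these subspaces almost surely once an arbitrarily small, smooth, nondegenerate Gaussian field is added to the objective.

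**Keywords:** derivative-free optimization, trust-region methods, self-correction, evaluation complexity.

## 1 Introduction

Model-based methods for derivative-free optimization (DFO) minimize an interpolant of the objective within a trust region (see Conn, Scheinberg and Vicente, 2009). They usually spend function evaluations in two ways. Trial points are obtained by minimizing the model. Geometry points are obtained from a different subproblem, typically the maximization of a Lagrange polynomial, and serve to keep the interpolation set well poised. Fasano, Morales and Nocedal (2009) reported good numerical results without any points of the second kind, which raised the question of whether theory needs them.

Scheinberg and Toint (2010) showed by examples that a method which disregards geometry may stall. They also showed that, when the radius is small relative to the model gradient, unsuccessful trial points themselves improve the interpolation set. Their main result (Theorem 5.8) is that $\liminf_k\|\nabla f(x_k)\|=0$ for an algorithm exploiting this property, if $f$ is bounded below, its gradient is Lipschitz continuous and the model Hessians are bounded. When the model gradient becomes small, however, their algorithm builds a well-poised set from additional evaluations. This criticality step has since been regarded as required in such methods (see, for instance, Bandeira, Scheinberg and Vicente, 2014).

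The other convergent methods that we know of also control the position of their samples. The wedge method of Marazzi and Nocedal (2002) has no separate geometry steps, but constrains the subproblem so as to keep the trial point at a distance from degenerate positions. Powell (2012) obtains $\nabla f(x_k)\to0$ with $n+1$ interpolation points by mixing trust-region and geometry steps. Bandeira et al. (2014) use random models, such as those built on random samples. Chaudhry and Scheinberg (2025) dispense with the criticality step and prove an $O(n^2\epsilon^{-2})$ evaluation bound, using maximizers of Lagrange polynomials at unsuccessful iterations. Chaudhry, Scheinberg and Sun (2026) extend this analysis to a method with both self-correcting and geometry steps. The order $O(n\epsilon^{-2})$ is known for finite-difference models (Davar and Grapiglia, 2025) and for random subspaces (Chaudhry and Scheinberg, 2025).

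Our aim is to show that the position of the samples in the trust region can be left to the model. We describe an algorithm with neither geometry steps nor a criticality step. Apart from a tie-breaking rule for constant models, its only geometric requirement on a step is that one pivot in the update of the interpolation set be nonzero. For objectives bounded below, and for *every* sequence of sufficiently accurate steps meeting this requirement, we prove that

- $\nabla f(x_k)\to0$ if $\nabla f$ is uniformly continuous (Theorem 5.4);
- with suitable parameters, $O(n\epsilon^{-2})$ evaluations suffice to obtain $\|\nabla f(x_k)\|\le\epsilon$ if $\nabla f$ is Lipschitz continuous, however small the pivots are (Theorem 5.5).

We also prove that exact minimizers of linear models meet the requirement for almost every objective, in the sense of a nondegenerate Gaussian measure (Theorem 5.7). These results rest on a new form of self-correction that involves two consecutive iterations. If the model gradient nearly lies in the subspace already sampled and the step fails the ratio test, then the next model gradient must point out of that subspace. No relation between the radius and the model gradient is needed for this.

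Section 2 collects facts on interpolation and on trust-region steps. Section 3 gives two examples which show what cannot be achieved. The algorithm is stated in Section 4 and analyzed in Section 5, and Section 6 discusses the scope of the results.

## 2 Interpolation models and trust-region steps

The problem of interest is

$$\min_{x\in\mathbb R^n}f(x),\tag{2.1}$$

where $n\ge2$, the function $f$ is continuously differentiable, and only its values are available. Values and arithmetic are exact throughout, and $\|\cdot\|$ is the Euclidean or the spectral norm. We write

$$\omega(t)=\sup\{\|\nabla f(x)-\nabla f(y)\| : \|x-y\|\le t\}.$$

If $\nabla f$ is uniformly continuous, then $\omega$ is finite and nondecreasing, $\omega(t)\to0$ as $t\to0$, and

$$|f(x+s)-f(x)-\langle\nabla f(x),s\rangle|\le\omega(\|s\|)\,\|s\|.\tag{2.2}$$

### 2.1 Interpolation on $n+1$ points

A set $\mathcal Y$ of $n+1$ points is *poised* if it is affinely independent. The Lagrange polynomial $\ell_y$ of a point $y\in\mathcal Y$ is then the affine function equal to one at $y$ and to zero on the rest of $\mathcal Y$. Replacing $y$ by a point $z$ gives a poised set if and only if the pivot $\ell_y(z)$ is nonzero.

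Fix $x\in\mathcal Y$. The vectors $y-x$ and $\nabla\ell_y$, for $y\ne x$, form dual bases. Hence, for all vectors $v$ and $s$,

$$v=\sum_{y\ne x}\langle v,y-x\rangle\nabla\ell_y,\qquad s=\sum_{y\ne x}\ell_y(x+s)\,(y-x),\tag{2.3}$$

and, for $y\neq x$,

$$\operatorname{dist}\big(y-x,\ \operatorname{span}\{z-x : z\in\mathcal Y\setminus\{x,y\}\}\big)=\frac1{\|\nabla\ell_y\|}.\tag{2.4}$$

As in Powell (2012), our models have the form

$$m(x+s)=f(x)+\langle g,s\rangle+\tfrac12\langle s,Hs\rangle,\tag{2.5}$$

where the symmetric matrix $H$ is given and $g$ is determined by the conditions $m=f$ on $\mathcal Y$. The choice $H=0$ gives linear interpolation. Any quadratic that interpolates $f$ on a larger set containing $\mathcal Y$ is also of this form. We need the following version of a standard error bound.

**Lemma 2.1** *If $\|y-x\|\le\delta$ and $\delta\|\nabla\ell_y\|\le\Lambda$ for all $y\in\mathcal Y\setminus\{x\}$, then*

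$$\|\nabla f(x)-g\|\le n\Lambda\big(\omega(\delta)+\tfrac12\delta\|H\|\big).$$

**Proof.** The interpolation conditions and (2.2) give $|\langle\nabla f(x)-g,y-x\rangle|\le\delta\omega(\delta)+\frac12\delta^2\|H\|$. Now apply the first identity of (2.3) to $v=\nabla f(x)-g$. □

### 2.2 Trust-region steps

Given a radius $\Delta$, a trust-region method computes a step by minimizing $m(x+s)$, exactly or approximately, subject to $\|s\|\le\Delta$. The *Cauchy step* is the minimizer along the direction $-g$. The next lemma records the properties of these steps that we use.

**Lemma 2.2** *Suppose that $g\ne0$ and $\|H\|\Delta\le\kappa\|g\|$ for some $\kappa\ge0$. Let $s$ be a global solution of the subproblem or the Cauchy step. Then*

$$\min\big[m(x)-m(x+s),\,-\langle g,s\rangle\big]\ge\frac{\|g\|\Delta}{1+2\kappa}.\tag{2.6}$$

*If moreover $\kappa<1$, then*

$$\Big\|s+\Delta\frac g{\|g\|}\Big\|\le2\kappa\Delta.\tag{2.7}$$

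**Proof.** Let $u=g/\|g\|$. The step $-\Delta u/(1+\kappa)$ reduces the model by at least

$$\frac{2+\kappa}{2(1+\kappa)^2}\|g\|\Delta\ge\frac{\|g\|\Delta}{1+2\kappa},$$

and both steps under consideration do at least as well. The Cauchy step is $-\alpha u$ with $\Delta/\max[1,\kappa]\le\alpha\le\Delta$, which proves the other claims for it.

For a global solution, there is $\lambda\ge0$ such that $H+\lambda I$ is positive semidefinite, $(H+\lambda I)s=-g$ and $\lambda(\Delta-\|s\|)=0$ (Conn, Gould and Toint, 2000, Section 7.2). Thus $\lambda\Delta=\|g+Hs\|\le(1+\kappa)\|g\|$, so that $\|H+\lambda I\|\le(1+2\kappa)\|g\|/\Delta$ and

$$-\langle g,s\rangle=\langle s,(H+\lambda I)s\rangle\ge\frac{\|g\|^2}{\|H+\lambda I\|}\ge\frac{\|g\|\Delta}{1+2\kappa}.$$

If $\kappa<1$, then $a=g+Hs$ is nonzero, whence $\lambda>0$ and $s=-\Delta a/\|a\|$. The inequality $\big\|a/\|a\|-u\big\|\le2\|a-g\|/\|g\|\le 2\kappa$ gives (2.7). □

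## 3 Why some restrictions are necessary

Our algorithm excludes exactly degenerate steps, and it sometimes discards the quadratic term of the model. Two examples explain these features. In both, $(u,v)$ denotes a point of $\mathbb R^2$.

### 3.1 Example 1

We borrow the data of the second example of Scheinberg and Toint (2010):

$$f(u,v)=u^2+4(v-\tfrac12)^2,\qquad\mathcal Y_0=\{(0,0),(1,0),(0,1)\},\qquad x_0=(0,0).$$

Consider any method whose model is the linear interpolant on a poised set of evaluated points containing the iterate. Suppose that it evaluates $f$ only at exact minimizers of this model in balls centred at the iterate, and that it moves only when $f$ decreases.

As long as the iterate is the origin and all trial points lie on the $u$-axis, the interpolation set must be $\{(0,0),(t,0),(0,1)\}$ for some $t\ne0$. The model gradient is then $(t,0)$. The next trial point therefore lies on the $u$-axis as well, and it is rejected. By induction the method never leaves the origin, whatever its rules for radii and exchanges, although $\nabla f(0,0)=(0,-4)$.

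This failure is unstable. Suppose that the first trial point is $(-a,\xi)$, with $a>0$ and $\xi\ne0$, and that it replaces $(0,1)$. The new model gradient is

$$\Big(1,\ \frac{a+a^2}\xi+4\xi-4\Big).$$

As $\xi\to0$, the next step becomes parallel to the $v$-axis, which is the direction a geometry step would have chosen. Our algorithm is built on this effect.

### 3.2 Example 2

Now let $f(u,v)=u^2+v^2+\sin(\pi v)$ and $x_0=(0,0)$. The unique quadratic interpolating $f$ at the six points $(0,0)$, $(\pm1,0)$, $(0,\pm1)$ and $(1,1)$ is $u^2+v^2$. For every radius, the only step that does not increase this model is zero, while $\nabla f(0,0)=(0,\pi)$. A method restricted to steps that do not increase the model can therefore obtain no new information unless it gives up this quadratic.

## 4 An algorithm without geometry steps

We choose constants $\eta\in(0,1)$, $\theta>0$, $\kappa_{\rm H}\ge0$ and $0<\kappa_{\rm C}<1/(1+2\kappa_{\rm H})$, and define

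$$\sigma=\eta\kappa_{\rm C}\theta,\qquad\tau=\tfrac13(1-\eta)\kappa_{\rm C},\qquad\Lambda=4/\tau.\tag{4.1}$$

We also choose $\nu\in(0,1]$ such that

$$n\Lambda\nu\kappa_{\rm H}\le\kappa_{\rm C}.\tag{4.2}$$

For linear models one may take $\kappa_{\rm H}=0$, and (4.2) is then no restriction.

The algorithm maintains a reference radius $R_k$, from which the trust-region radius $\Delta_k$ is derived. It also maintains a set $\mathcal M_k\subseteq\mathcal Y_k\setminus\{x_k\}$ of *marked* points, which are nearby trial points worth keeping. We let

$$\mathcal S_k=\operatorname{span}\{y-x_k : y\in\mathcal M_k\}$$

and denote by $P_k$ the orthogonal projector onto $\mathcal S_k^\perp$. The use of two radii follows Powell (2006), and testing points by such projections is familiar from Wild, Regis and Shoemaker (2008). The comparison of the model gradient with the radius comes from Bandeira et al. (2014), and the sufficient decrease test from direct search (see Kolda, Lewis and Torczon, 2003).

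Let $\ell_{k,y}$ be the Lagrange polynomials of $\mathcal Y_k$. To *insert $x_k^+$ keeping a set $\mathcal K$* means to choose

$$y\in\mathcal Y_k\setminus(\mathcal K\cup\{x_k\})\quad\text{with}\quad\ell_{k,y}(x_k^+)\ne0,$$

for instance with $|\ell_{k,y}(x_k^+)|$ largest, and to set $\mathcal Y_{k+1}=(\mathcal Y_k\setminus\{y\})\cup\{x_k^+\}$.

---

**Algorithm 1: A DFO algorithm that evaluates only trial points**

**Step 0: Initialization.** A poised set $\mathcal Y_0$, a point $x_0\in\mathcal Y_0$, a radius $R_0>0$ and a symmetric matrix $H_0$ are given. Set $\mathcal M_0=\emptyset$, $\mu_0=1$ and $k=0$.

**Step 1: Form the model.** Compute the gradient $g_k$ of the model $m_k$ of the form (2.5) defined by $x_k$, $\mathcal Y_k$ and $H_k$. If $\|g_k\|<\theta R_k$ or $\|H_k\|R_k>\kappa_{\rm H}\|g_k\|$, reset $H_k=0$ and recompute the model.

**Step 2: Choose the radius.** Use the first case that applies.

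- *Short iteration.* If $|\mathcal M_k|<n$ and $\|P_kg_k\|\ge\tau\|g_k\|$, set $\Delta_k=\nu R_k$.
- *Enlarged iteration.* If $|\mathcal M_k|<n$ and $\|g_k\|<\theta R_k$, set $\Delta_k=\mu_k\theta R_k^2/\|g_k\|$.
- *Regular iteration.* Otherwise set $\Delta_k=R_k$.

**Step 3: Compute and evaluate the trial point.** Compute an admissible step $s_k$, as defined below. Set $x_k^+=x_k+s_k$ and evaluate $f(x_k^+)$. If $g_k\ne0$, set

$$\rho_k=\frac{f(x_k)-f(x_k^+)}{m_k(x_k)-m_k(x_k^+)}.$$

**Step 4: Update.** Use the first case that applies. Unless stated otherwise, $x_k$, $R_k$, $\mathcal M_k$ and $\mu_k$ are carried over unchanged.

- **Step 4a: Accept the trial point.** If $f(x_k)-f(x_k^+)\ge\sigma\max[\Delta_k,R_k]^2$, insert $x_k^+$ keeping $\emptyset$. Set $x_{k+1}=x_k^+$, $R_{k+1}=2\max[\Delta_k,R_k]$ and $\mathcal M_{k+1}=\emptyset$.
- **Step 4b: Reduce the reference radius.** If $|\mathcal M_k|=n$, insert $x_k^+$ keeping $\emptyset$. Set $R_{k+1}=\frac12R_k$ and $\mathcal M_{k+1}=\emptyset$.
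- **Step 4c: Mark the trial point.** If the iteration is short, insert $x_k^+$ keeping $\mathcal M_k$, and set $\mathcal M_{k+1}=\mathcal M_k\cup\{x_k^+\}$. If this set has $n$ elements and contains a point $y$ with $\nu R_k\|\nabla\ell_{k+1,y}\|>\Lambda$, remove one such point from $\mathcal M_{k+1}$ (but not from $\mathcal Y_{k+1}$).
- **Step 4d: Correct the model.** If $\rho_k<\eta$, insert $x_k^+$ keeping $\mathcal M_k$.
- **Step 4e: Increase the enlargement factor.** Otherwise insert $x_k^+$ keeping $\mathcal M_k$, and set $\mu_{k+1}=2\mu_k$.

**Step 5: Propose a Hessian.** After Step 4d, set $H_{k+1}=H_k$. In the other cases, let $H_{k+1}$ be any symmetric matrix. Increase $k$ by one and return to Step 1.

---

From now on, $m_k$, $g_k$ and $H_k$ denote the quantities at the end of Step 1. An enlarged iteration has $\|P_kg_k\|<\tau\|g_k\|$, so $g_k\neq0$ and its radius is well defined.

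If $g_k\ne0$, a step $s_k$ with $\|s_k\|\le\Delta_k$ is *admissible* when it satisfies the accuracy conditions

$$\min\big[m_k(x_k)-m_k(x_k+s_k),\,-\langle g_k,s_k\rangle\big]\ge\kappa_{\rm C}\|g_k\|\Delta_k,\tag{4.3}$$

$$\Big\|s_k+\Delta_k\frac{g_k}{\|g_k\|}\Big\|\le\tfrac12\tau\Delta_k\quad\text{if the iteration is short},\tag{4.4}$$

and the nondegeneracy condition

$$s_k\notin\mathcal S_k\quad\text{if }|\mathcal M_k|<n.\tag{4.5}$$

If $g_k=0$, Step 1 ensures that $H_k=0$, so every feasible step minimizes the model. We break the tie by calling $s_k$ admissible when $\|s_k\|=\Delta_k$ and, if $|\mathcal M_k|<n$, also $s_k\perp\mathcal S_k$.

**Lemma 4.1** *Algorithm 1 is well defined, and the following hold for every $k$.*

*(i) The set $\mathcal Y_k$ is poised and contains $x_k$, and $\|y-x_k\|\le\nu R_k$ for all $y\in\mathcal M_k$. If $|\mathcal M_k|=n$, then also $\nu R_k\|\nabla\ell_{k,y}\|\le\Lambda$ for all $y\in\mathcal M_k$.*

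*(ii) $\|H_k\|\max[\Delta_k,R_k]\le\kappa_{\rm H}\|g_k\|$.*

*(iii) If $g_k\ne0$, then (4.3) and (4.4) hold for the global solutions of the subproblem, for the Cauchy step, and for all feasible steps sufficiently close to one of these.*

**Proof.** Suppose that iteration $k$ has been reached and that (i) holds, as it does for $k=0$. If $H_k\ne0$, no reset took place in Step 1. Then $\|g_k\|\ge\theta R_k$, so that $\Delta_k\le R_k$, and $\|H_k\|R_k\le\kappa_{\rm H}\|g_k\|$. This proves (ii).

Lemma 2.2 with $\kappa=\kappa_{\rm H}$ now shows that global solutions and the Cauchy step satisfy (4.3) strictly. At a short iteration, the same lemma applies with $\kappa=\nu\kappa_{\rm H}$, which is less than $\tau/4$ by (4.2). Hence (4.4) also holds strictly, and (iii) follows by continuity. A proper subspace contains no nonempty relatively open subset of the ball, so admissible steps exist.

An admissible step is nonzero. By the second identity of (2.3), some $y\ne x_k$ therefore has $\ell_{k,y}(x_k^+)\ne0$. If $|\mathcal M_k|<n$, then $s_k\notin\mathcal S_k$, and the same identity provides such a $y$ outside $\mathcal M_k$. The insertion is thus always possible, and $\mathcal Y_{k+1}$ is poised and contains $x_{k+1}$.

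Finally, points are marked only at short iterations, and all marks are cleared when $x_k$ or $R_k$ changes. Moreover, $|\mathcal M_{k+1}|=n$ can occur only when Step 4c finds no point to remove. Hence (i) holds for $k+1$. □

When $g_k\ne0$, an exact model minimizer can therefore be used unless it violates (4.5). In that case, every sufficiently small feasible perturbation that leaves $\mathcal S_k$ is admissible.

## 5 Global convergence and complexity

The analysis uses the following assumptions. The third implies the first, and is needed only for the complexity bound.

**A1:** $f$ is differentiable and $\nabla f$ is uniformly continuous on $\mathbb R^n$.

**A2:** $f(x)\ge\kappa_{\rm low}$ for some constant $\kappa_{\rm low}$ and all $x\in\mathbb R^n$.

**A3:** $f$ is differentiable and $\nabla f$ is Lipschitz continuous on $\mathbb R^n$ with constant $L$.

We write $F=f(x_0)-\kappa_{\rm low}$ and note that $f(x_k)$ is nonincreasing. The *type* of an iteration is the case of Step 4 that it uses. All results up to Theorem 5.5 hold for every choice of admissible steps, proposed Hessians, discarded points and unmarked points allowed by the algorithm.

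We begin with the self-correction property.

**Lemma 5.1** *If iteration $k$ is of type 4d, then iteration $k+1$ is short.*

**Proof.** Iteration $k$ is not short and has $|\mathcal M_k|<n$. Therefore

$$\|P_kg_k\|<\tau\|g_k\|.\tag{5.1}$$

Let $\tilde m$ be the model first computed in Step 1 of iteration $k+1$, and let $\tilde g$ be its gradient at $x_{k+1}=x_k$. The models $\tilde m$ and $m_k$ have the same Hessian, so their difference is affine, with gradient $d=\tilde g-g_k$. This difference vanishes at $x_k$ and on $\mathcal M_k$, whence $d\perp\mathcal S_k$. Evaluating it at $x_k^+$ and using (4.3) and (4.1), we obtain

$$\langle d,s_k\rangle=f(x_k^+)-m_k(x_k^+)=(1-\rho_k)\big[m_k(x_k)-m_k(x_k^+)\big]>3\tau\|g_k\|\Delta_k.$$

Thus $\|d\|>3\tau\|g_k\|$. Since $P_kd=d$, it follows from (5.1) that

$$\|P_k\tilde g\|>2\tau\|g_k\|\qquad\text{and}\qquad(I-P_k)\tilde g=(I-P_k)g_k.\tag{5.2}$$

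By (5.1) and (5.2), $\|\tilde g\|\ge\|g_k\|$. If $H_k\ne0$, neither reset condition of Step 1 held at iteration $k$, and since $R_{k+1}=R_k$, neither holds at iteration $k+1$. If $H_k=0$, a reset has no effect. In both cases $g_{k+1}=\tilde g$.

Using (5.2) again, together with $\tau<\frac13$, we find that

$$\|g_{k+1}\|^2\le\|g_k\|^2+\|P_kg_{k+1}\|^2\le\Big(\frac1{4\tau^2}+1\Big)\|P_kg_{k+1}\|^2\le\frac{\|P_kg_{k+1}\|^2}{\tau^2}.$$

As $\mathcal M_{k+1}=\mathcal M_k$, iteration $k+1$ is short. □

The orthogonality of $d$ to the retained directions is a classical feature of secant updates (see Gay and Schnabel, 1978). Here it is combined with the ratio test to control the direction of the next step. Lemma 5.2 of Scheinberg and Toint (2010) shows that the rejected point is itself well placed, and needs a radius that is small compared with $\|g_k\|$. Lemma 5.1 allows the rejected point to be arbitrarily badly placed, and uses no smoothness of $f$. This is why it remains available when the model gradient is small.

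We next divide the iterations into *cycles*. A cycle starts at iteration $0$ or just after an iteration of type 4a or 4b, and it ends with the first iteration of one of these two types that it meets. Within a cycle, $x_k$ and $R_k$ are constant. We bound its length by a volume argument adapted from Lemma 2.4 of Scheinberg and Toint (2010).

**Lemma 5.2** *Suppose that A2 holds. Every cycle contains at most*

$$N\stackrel{\rm def}{=}2n\log_2\Lambda+2$$

*iterations that are not of type 4e. Every iteration $k$ of type 4e satisfies*

$$\sigma\mu_kR_k^2\le F.\tag{5.3}$$

*In particular, every cycle is finite.*

**Proof.** Fix a cycle, and let $\delta$ be the value of $\nu R_k$ on it. For a marked set $\mathcal M$, let $V(\mathcal M)$ be the $|\mathcal M|$-dimensional volume of the parallelepiped spanned by the vectors $y-x_k$, $y\in\mathcal M$, with $V(\emptyset)=1$. Define

$$\Phi(\mathcal M)=\frac{V(\mathcal M)}{(\tau\delta/2)^{|\mathcal M|}}.$$

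At the start of the cycle $\Phi=1$. By Lemma 4.1(i) and Hadamard's inequality, $\Phi\le(2/\tau)^n$ throughout.

Consider an iteration of type 4c. If $g_k\ne0$, the definition of a short iteration and (4.4) give

$$\|P_ks_k\|\ge\delta\frac{\|P_kg_k\|}{\|g_k\|}-\tfrac12\tau\delta\ge\tfrac12\tau\delta.$$

If $g_k=0$, then $\|P_ks_k\|=\delta$. Marking $x_k^+$ multiplies $V$ by $\|P_ks_k\|$, so it does not decrease $\Phi$. If a point $y$ is then unmarked, (2.4) shows that $V$ is multiplied by $\|\nabla\ell_{k+1,y}\|>\Lambda/\delta$. This multiplies $\Phi$ by more than $\Lambda\tau/2=2$.

There are consequently at most $n\log_2(2/\tau)$ removals in the cycle. The number of markings exceeds the number of removals by at most $n$, so at most $n\log_2(4/\tau)=n\log_2\Lambda$ iterations are of type 4c. By Lemma 5.1, each iteration of type 4d is immediately followed by one of type 4a or 4c. At most $n\log_2\Lambda+1$ iterations are thus of type 4d. Adding the last iteration of the cycle gives the bound $N$.

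Now let iteration $k$ be of type 4e. By (4.3),

$$f(x_k)-f(x_k^+)\ge\eta\kappa_{\rm C}\|g_k\|\Delta_k.\tag{5.4}$$

If the iteration were regular, then $|\mathcal M_k|<n$ would imply $\|g_k\|\ge\theta R_k$. The right-hand side of (5.4) would be at least $\sigma R_k^2$, and Step 4a would have been used. The iteration is therefore enlarged, and the right-hand side equals $\sigma\mu_kR_k^2$. The left-hand side is at most $F$, which proves (5.3). Since $\mu_k$ doubles at each such iteration while $R_k$ is constant, a cycle contains only finitely many of them. □

The next lemma does the work of the criticality step. It shows that the reference radius is reduced only where the true gradient is correspondingly small.

**Lemma 5.3** *Suppose that A1 holds and that iteration $k$ is of type 4b. Then*

$$\|\nabla f(x_k)\|\le\frac4{\kappa_{\rm C}}\psi(R_k),\qquad\text{where}\quad\psi(R)\stackrel{\rm def}{=}\sigma R+\omega(R)+n\Lambda\,\omega(\nu R).$$

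**Proof.** We have $|\mathcal M_k|=n$ and $\Delta_k=R_k$. Let $e=\|\nabla f(x_k)-g_k\|$. By Lemma 4.1(i), we may apply Lemma 2.1 with $\delta=\nu R_k$. Together with Lemma 4.1(ii) and (4.2), it gives

$$e\le n\Lambda\,\omega(\nu R_k)+\tfrac12n\Lambda\nu\kappa_{\rm H}\|g_k\|\le n\Lambda\,\omega(\nu R_k)+\tfrac12\kappa_{\rm C}\|g_k\|.\tag{5.5}$$

The inequality $-\langle g_k,s_k\rangle\ge\kappa_{\rm C}\|g_k\|R_k$ holds by (4.3), and trivially if $g_k=0$. Since Step 4a was not used, (2.2) yields

$$\sigma R_k^2>f(x_k)-f(x_k^+)\ge\big(\kappa_{\rm C}\|g_k\|-e-\omega(R_k)\big)R_k.$$

Substituting (5.5), we get $\frac12\kappa_{\rm C}\|g_k\|\le\psi(R_k)$, and then $e\le2\psi(R_k)$. The conclusion follows from $\|\nabla f(x_k)\|\le\|g_k\|+e$ and $\kappa_{\rm C}<1$. □

We can now prove convergence of the whole sequence of gradients.

**Theorem 5.4** *Suppose that A1 and A2 hold. Then the iterates of Algorithm 1, with any admissible steps, satisfy*

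$$\lim_{k\to\infty}\|\nabla f(x_k)\|=0.$$

**Proof.** We first show that $R_k\to0$. By Lemma 5.2 there are infinitely many cycles. If only finitely many iterations are of type 4a, then $R_k$ is eventually nonincreasing and is halved infinitely often. Otherwise, each iteration $k$ of type 4a reduces $f$ by at least $\sigma R_{k+1}^2/4$, so A2 implies that $R_{k+1}\to0$ along these iterations. The reference radius does not increase at any other iteration. Hence $R_k\to0$ in both cases, and it follows that infinitely many iterations are of type 4b.

Given $k$, let $j\ge k$ be the first index of an iteration of type 4b. For $k\le i<j$ we have

$$\|x_{i+1}-x_i\|\le R_{i+1}-R_i.$$

Indeed, both sides vanish unless iteration $i$ is of type 4a, and then the right-hand side is at least $\max[\Delta_i,R_i]$. Summing gives $\|x_j-x_k\|\le R_j$. By Lemma 5.3,

$$\|\nabla f(x_k)\|\le\omega(R_j)+\frac4{\kappa_{\rm C}}\psi(R_j).$$

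The right-hand side tends to zero as $k\to\infty$, because $j\ge k$. □

For Lipschitz continuous gradients, the same lemmas bound the number of evaluations.

**Theorem 5.5** *Suppose that A2 and A3 hold, and let $\epsilon>0$. Define*

$$\kappa_{\rm g}=\frac{4\big[\sigma+(1+n\Lambda\nu)L\big]}{\kappa_{\rm C}},\qquad R_\epsilon=\min\Big[R_0,\frac\epsilon{2\kappa_{\rm g}}\Big].$$

*Then Algorithm 1, with any admissible steps, produces an iterate with $\|\nabla f(x_k)\|\le\epsilon$ after at most*

$$n+1+(2N+1)\frac F{\sigma R_\epsilon^2}+N\log_2\frac{R_0}{R_\epsilon}\tag{5.6}$$

*evaluations of $f$. In particular, let $\nu=\nu_0/n$, where $\nu_0\in(0,1]$ and $\Lambda\nu_0\kappa_{\rm H}\le\kappa_{\rm C}$. Then (5.6) is $O(n\epsilon^{-2})$ for $\epsilon\le1$, with a constant depending only on $L$, $F$, $R_0$, $\eta$, $\theta$ and $\kappa_{\rm C}$.*

**Proof.** Let $K$ be the first index with $\|\nabla f(x_K)\|\le\epsilon$, which exists by Theorem 5.4. Reaching $x_K$ costs at most $n+1+K$ evaluations, and we may assume that $K>0$.

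Since $\omega(t)\le Lt$, Lemma 5.3 shows that $R_k>\epsilon/\kappa_{\rm g}$ at every iteration $k<K$ of type 4b. Hence

$$R_k\ge R_\epsilon\qquad\text{for }0\le k\le K.\tag{5.7}$$

Put $Q=F/(\sigma R_\epsilon^2)$. Let $\mathcal A$ be the set of iterations $k<K$ of type 4a, and let $t_k=\max[\Delta_k,R_k]/R_k\ge1$. Summing the reductions of $f$ and using (5.7), we obtain

$$|\mathcal A|\le\sum_{k\in\mathcal A}t_k^2\le Q.$$

If $b$ iterations $k<K$ are of type 4b, then $R_K=2^{-b}R_0\prod_{k\in\mathcal A}(2t_k)$. Because $\log_2(2t)\le t^2$ for $t\ge1$, it follows from (5.7) that

$$b\le Q+\log_2(R_0/R_\epsilon).$$

If $D\ge1$ iterations $k<K$ are of type 4e, the last of them has $\mu_k=2^{D-1}\ge D$. Thus $D\le Q$, by (5.3) and (5.7).

Iteration $K-1$ changes the iterate, so it ends a cycle. The first $K$ iterations therefore form $|\mathcal A|+b$ cycles, and Lemma 5.2 gives

$$K\le N(|\mathcal A|+b)+Q\le(2N+1)Q+N\log_2(R_0/R_\epsilon).$$

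This proves (5.6). If $\nu=\nu_0/n$, then $\kappa_{\rm g}\le4[\sigma+(1+\Lambda)L]/\kappa_{\rm C}$, while $N=O(n)$. The last claim follows. □

Peng, Tang and Jia (2026) prove that every deterministic method using exact function values needs at least $nT/500$ of them in the worst case, where $T=LF\epsilon^{-2}$, provided that $1\le T\le n/\log(en)$; see also Xia and Yuan (2026). In this range, the order of our bound in $n$ and $\epsilon$ could therefore not be improved by allowing geometry steps. If one prefers short and regular iterations to use the same radius, one may take $\nu=1$ and $\kappa_{\rm H}=0$. Letting $\theta$ grow with the dimension, as Chaudhry et al. (2026) do for the analogous parameter, then gives the bound $O(n^2\epsilon^{-2})$ for $\theta=n$.

It remains to ask whether exact minimizers can be used with no perturbation at all. Example 1 shows that this is impossible for some objectives. We now prove that, for linear models, such objectives are exceptional.

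For a nonempty affinely independent set $A$, let $m_A$ be the unique affine function that interpolates $f$ on $A$ and whose gradient lies in $\operatorname{span}\{y-z : y,z\in A\}$. We call a poised set $\mathcal Y$ *irreducible* if

$$m_A(y)\ne f(y)\qquad\text{whenever }\emptyset\ne A\subsetneq\mathcal Y\text{ and }y\in\mathcal Y\setminus A.\tag{5.8}$$

Taking singletons for $A$ shows that the values of $f$ on an irreducible set are distinct.

**Lemma 5.6** *Let $\mathcal Y$ be irreducible, and let $\mathcal Y'$ be a poised set obtained by replacing one of its points by $z\notin\mathcal Y$. Let $W$ be a finite set of nonzero vectors. Keep the values of $f$ on $\mathcal Y$ fixed and regard $t=f(z)$ as a variable. Then, for all but finitely many $t$, the set $\mathcal Y'$ is irreducible and $\nabla m_{\mathcal Y'}$ is not a multiple of any vector of $W$.*

**Proof.** Let $\emptyset\ne A\subsetneq\mathcal Y'$ and $y\in\mathcal Y'\setminus A$. The residual $m_A(y)-f(y)$ is an affine function of $t$, so it suffices to show that it is not identically zero. There are three cases.

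- If $z\notin A\cup\{y\}$, the residual is a nonzero constant, by (5.8) for $\mathcal Y$.
- If $y=z$ or $A=\{z\}$, its slope is $-1$ or $1$.
- If $A=B\cup\{z\}$ with $\emptyset\ne B\subset\mathcal Y$, take $t=m_B(z)$. Then $m_A=m_B$ by uniqueness, and the residual is $m_B(y)-f(y)\ne0$.

Next, write $\nabla m_{\mathcal Y'}=a+t\nabla\ell_z$, where $\ell_z$ is the Lagrange polynomial of $z$ in $\mathcal Y'$ and $a$ does not depend on $t$. Suppose that this vector is a multiple of the same $w\in W$ for two values of $t$. Then both $a$ and the nonzero vector $\nabla\ell_z$ are multiples of $w$, so $\nabla m_{\mathcal Y'}$ is a multiple of $\nabla\ell_z$. It follows that $f$ is constant on $\mathcal Y'\setminus\{z\}$. This set consists of $n\ge2$ points of $\mathcal Y$, which contradicts irreducibility. □

We call a Gaussian random field on $\mathbb R^n$ *nondegenerate* if its values at any finite set of distinct points have a nonsingular covariance matrix.

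**Theorem 5.7** *Let $f$ be a nondegenerate Gaussian random field whose realizations satisfy A1 and A2 almost surely. Apply Algorithm 1 with fixed initial data, with $H_k=0$ for all $k$, and with the exact steps $s_k=-\Delta_kg_k/\|g_k\|$. Suppose that the discarded and unmarked points are selected by fixed Borel measurable functions of the observed values. Then, with probability one, $g_k\ne0$ and $s_k$ is admissible for every $k$. Consequently, almost surely, $\nabla f(x_k)\to0$, and (5.6) holds if the realization satisfies A3.*

**Proof.** Let $\mathcal E_k=\mathcal Y_0\cup\{x_0^+,\dots,x_{k-1}^+\}$, and let $W_k$ be the set of differences of distinct points of $\mathcal E_k$. We show by induction that, almost surely,

$$\mathcal Y_k\text{ is irreducible and }g_k\text{ is not a multiple of any vector of }W_k.\tag{5.9}$$

The vector of values of $f$ on $\mathcal Y_0$ has a density on $\mathbb R^{n+1}$. Each condition in (5.8) excludes a hyperplane. The linear map from these values to $g_0$ is onto $\mathbb R^n$, and $n\ge2$, so each vector of $W_0$ also excludes only a proper subspace. Thus (5.9) holds almost surely for $k=0$.

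Assume that (5.9) holds up to index $k$. Then $g_k\ne0$. If $|\mathcal M_k|<n$ and $g_k\in\mathcal S_k$, we would have $m_k=m_A$ for the proper subset $A=\mathcal M_k\cup\{x_k\}$ of $\mathcal Y_k$. This contradicts (5.8), because $m_k$ interpolates $f$ on all of $\mathcal Y_k$. Hence (4.5) holds, and $s_k$ is admissible by Lemma 4.1(iii). Moreover, $x_k^+-x_k$ is a nonzero multiple of $g_k$, so (5.9) implies that $x_k^+\notin\mathcal E_k$.

Now condition on the values observed before iteration $k$, which determine $\mathcal E_k$ and $x_k^+$. Conditioning a nondegenerate Gaussian field on its value at one point leaves a Gaussian field that is nondegenerate on the remaining points, since Schur complements of positive definite matrices are positive definite. This applies to the observations one after another, because each evaluation point is fixed once the earlier values are given. The conditional law of $f(x_k^+)$ is therefore Gaussian with positive variance.

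There are finitely many candidates for $\mathcal Y_{k+1}$. Both the list of candidates and $W_{k+1}$ are determined before $f(x_k^+)$ is observed. Applying Lemma 5.6 to each candidate with $W=W_{k+1}$, we see that (5.9) can fail at index $k+1$ for only finitely many values of $f(x_k^+)$. This event has probability zero, which completes the induction. The last assertion follows by applying Theorems 5.4 and 5.5 to each realization. □

Every function $f_0$ satisfying A1 and A2 has arbitrarily small perturbations to which the theorem applies. Enumerate the open balls with rational centres and radii. Let $\varphi_j$ be a smooth function that is positive on the $j$-th ball and zero elsewhere, scaled so that its value, gradient and Hessian are bounded in norm by one. With independent standard normal variables $\xi_j$ and any $\alpha>0$, set

$$f=f_0+\alpha\sum_{j\ge1}2^{-j}\xi_j\varphi_j.$$

The perturbation and its first two derivatives are bounded by $\alpha\sum_j2^{-j}|\xi_j|$, which is almost surely finite. Hence A1 and A2 are preserved, as is A3 when it holds. The field is nondegenerate because each point of a finite set lies in a rational ball containing none of the others.

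## 6 Discussion

Under A1 and A2, a model-based method can drive all its gradients to zero while evaluating the objective only at nondegenerate trial points. Under A3, it can do so with $O(n\epsilon^{-2})$ evaluations. This agrees with the negative examples of Scheinberg and Toint (2010), since Algorithm 1 still monitors the interpolation set and uses it to choose the radius and the discarded point. Indeed, short iterations often serve mainly to gather information. What disappears is the need to compute their positions from anything other than the model, except to break ties or to leave an exactly degenerate position. For linear models and exact steps, Example 1 and Theorem 5.7 show that convergence cannot be guaranteed for every objective, but can be for almost every one.

The results concern a new algorithm, and we make no claim about that of Scheinberg and Toint with its criticality step simply deleted. We also require $f$ to be defined and bounded below on all of $\mathbb R^n$, because enlarged steps may be long. No bound on the proposed Hessians is assumed, but Step 1 may discard them, and Example 2 shows that some such provision is needed. Theorem 5.7 is proved for linear models only.

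Finally, the analysis is in exact arithmetic. Step 4d accepts arbitrarily small pivots, so an implementation would need a suitably scaled representation of the model, and we have not studied practical performance. The effects of rounding errors and noise, an analogue of Theorem 5.7 for quadratic models, and convergence to second-order critical points are left for further work.
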